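\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\pp}{\mathsf p}
\newcommand{\coat}{\textsc{COAt-MPC}}
\newcommand{\ours}{\textsc{HiDAt-MPC}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1}.}

\begin{document}
\title{Performance-Constrained Auto-Tuning for MPC with Polynomial Dependence on the Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

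\begin{abstract}
Tuning the cost function of Model Predictive Control (MPC) while keeping performance above a threshold becomes difficult when there are many parameters. The guarantee for \coat, due to Gassol Puigjaner et al., bounds the number of experiments through the information capacity of the domain. On a cube, this bound is exponential in the number $d$ of parameters. We show that polynomially many experiments give the same guarantee if the threshold $\tau$ exceeds the prior mean, normalized to zero, and the norm bound $B$ on the performance function is fixed. This holds for the Gaussian kernel and all its scale mixtures, including Mat\'ern kernels, with no assumption of sparsity, additivity or concavity. For the Gaussian kernel we propose \ours, a High-Dimensional Auto-Tuner for MPC. It runs in polynomial time and matches an interior reachable optimum to accuracy $\epsilon$ with $O(d^{p+2}+\epsilon^{-2-\kappa})$ experiments, for any $\kappa>0$. The degree $p=2e\log(B/\tau)-\frac12\log\log(B/\tau)+O(1)$ does not depend on $\epsilon$. Our lower bounds show that this degree is optimal up to an additive constant, that the optimal degree for Mat\'ern-$\nu$ kernels with $\nu>1$ and large $B/\tau$ is $\Theta(\epsilon^{-2/\nu})$, and that a threshold below the prior mean forces exponential cost.
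\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) selects inputs by minimizing a cost along predicted trajectories. The weights in this cost decide how well the controller does its task, but their effect on a quantity such as lap time is usually known only through experiments. Poor weights waste an experiment and may stop the system. It is therefore natural to demand a minimum performance from every experiment.

Gassol Puigjaner et al.~\cite{coat} address this problem with \coat. Their main theorem concerns a performance function of norm at most $B$ in a reproducing kernel Hilbert space (RKHS). With high probability, every experiment meets the threshold $\tau$, and an $\epsilon$-optimal reachable parameter is found within
\begin{equation}
n^\star=\max\{n:\ n\le C_1\beta_n\gamma_n/\epsilon^2\}
\label{eq:nstar}
\end{equation}
experiments. Here $\gamma_n$ is the information capacity of the domain, $\beta_n$ is a confidence factor that grows linearly with $\gamma_n$, and $C_1$ depends on the noise level. The bound has no explicit dependence on the grid size. On a cube, however, it is exponential in the number $d$ of parameters (Lemma~\ref{lem:nstar}), as is the memory used by the method. High-dimensional tuning is left open in~\cite{coat}.

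We remove the exponential dependence when the threshold exceeds the prior mean, that is, when the model does not presume untested parameters to be acceptable. In any dimension, the set on which a function of bounded norm exceeds a positive level is covered by a bounded number of balls of bounded radius. It follows that \coat, with a different regularization, needs only polynomially many experiments on any finite domain (Theorem~\ref{thm:radial}). The degree of this polynomial depends on $\epsilon$.

For the Gaussian kernel we go further, using the fact that one function serves as both objective and constraint. Our method \ours{} learns a subspace of bounded dimension such that moving away from it lowers performance throughout the reachable region, up to a small error. The method runs in polynomial time, and its sample complexity is the sum of a term in $d$ and a term in $\epsilon$ (Theorem~\ref{thm:gauss}).

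Finally, we prove lower bounds (Theorem~\ref{thm:lower}). They determine the optimal degree up to an additive constant for the Gaussian kernel, and up to a constant factor for Mat\'ern kernels. They also show that the condition on the threshold cannot be dropped.

\section{Related works}

Bayesian optimization with Gaussian processes (GPs)~\cite{rw,srinivas} is a common approach to controller tuning. \textsc{SafeOpt}~\cite{safeopt,berkenkamp} adds high-probability constraint satisfaction, and \textsc{GoOSE}~\cite{goose} directs the exploration towards a goal. Their sample bounds, like that of the transductive approach in~\cite{itl}, contain the cardinality of a safe set. Prajapat et al.~\cite{sage} remove this factor in continuous domains, and~\cite{coat} transfers their analysis to finite ones. All these bounds retain the information capacity of the domain.

Without constraints, the role of this quantity is well understood. Batched designs attain regret $\sqrt{n\gamma_n}$ up to logarithms~\cite{li}, and Ma and Scarlett~\cite{ma} prove a nearly matching lower bound for general kernels. Janz et al.~\cite{janz} determine the growth of $\gamma_n$ in fixed dimension. Our first theorem uses two tools from this literature: the enlarged regularization of Whitehouse et al.~\cite{whitehouse}, and the splitting of a kernel into a low-rank part and a remainder~\cite{vakili}.

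Methods for many parameters usually assume more structure or seek a weaker solution. Djolonga et al.~\cite{djolonga} learn a subspace from derivative estimates, assuming that the objective depends on few directions. Kandasamy et al.~\cite{kandasamy} assume additivity. \textsc{LineBO}~\cite{linebo} allows safe searches along lines, but its global rates depend on an effective dimension. Log-barrier methods~\cite{usmanova} are safe and polynomial in $d$, but for nonconvex problems they guarantee only approximate stationarity.

Our second theorem draws on several other areas. Its subspace construction is an energy-increment argument of the kind used for regularity lemmas~\cite{fk,afks}, combined with random contractions related to sampling methods for tensors~\cite{dlv}. Searching exhaustively over a few nonconcave directions goes back to work on indefinite quadratic programs~\cite{vavasis}. We also extrapolate entire functions from noisy data, as in~\cite{dt,batenkov}; see~\cite{karvonen} on how strong a modeling assumption this reflects. Amani et al.~\cite{amani} likewise infer distant values from samples in the seed set, although for the Gaussian kernel they require a seed set of size exponential in $d$. Our lower bounds adapt the hidden-direction constructions for polynomial and ridge bandits~\cite{huang,rajaraman}.

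To our knowledge, no earlier result guarantees the reachable optimum over an RKHS ball of these kernels at a cost polynomial in $d$ and independent of the extent of the domain, or identifies the degree of such a polynomial.

\section{Problem statement}

A system is controlled by an MPC whose cost has parameters $\theta\in\R^d$. The parameters are chosen from a finite subset $D$ of a compact convex set $\Omega$. We write $|\cdot|$ for the Euclidean norm, $\Ball(x,r)$ for a closed ball, and
\[
h=\max_{x\in\Omega}\min_{\theta\in D}|x-\theta|
\]
for the resolution of $D$. An unknown function $q:\Omega\to\R$ measures closed-loop performance. Experiment $n$ runs the MPC with $\theta_n\in D$ and returns $q(\theta_n)$ plus conditionally $\sigma$-sub-Gaussian noise, where $\sigma>0$. We require
\begin{equation}
q(\theta_n)\ge\tau\qquad\text{for all }n\ge1.
\label{eq:safe}
\end{equation}
As in~\cite{coat}, performance of at least $\tau$ is taken to certify that the closed loop respects its state and input constraints. That part of the guarantee thus follows from~\eqref{eq:safe}.

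\begin{assumption}[Initial seed]\label{as:seed}
A nonempty set $\cS_0\subseteq D$ on which $q\ge\tau$ is given.
\end{assumption}

\mypar{Objective} Let $\cS^{q,\epsilon}$ be the set of parameters reachable from $\cS_0$ with margin $\epsilon$, defined in Section~\ref{sec:se}. Subject to~\eqref{eq:safe}, we seek $\hat\theta\in D$ with
\begin{equation}
q(\hat\theta)\ge\max_{\theta\in\cS^{q,\epsilon}}q(\theta)-\epsilon .
\label{eq:goal}
\end{equation}
We study how the number of experiments depends on $d$.

\section{Background}

We first describe the model for $q$ and then the sets used for safe exploration.

\subsection{Gaussian processes}

We consider kernels of the form
\begin{equation}
k(x,x')=\phi(|x-x'|),\qquad \phi(t)=\E\,e^{-Wt^2/2},
\label{eq:kernel}
\end{equation}
where $W>0$ is a random variable whose law does not depend on $d$. These are exactly the continuous, normalized radial kernels that vanish at infinity and are positive definite in every dimension~\cite{schoenberg}. The Gaussian kernel has $W=1$ after rescaling the parameters. For the Mat\'ern-$\nu$ kernel, $1/W$ is gamma distributed with shape $\nu$. Let $\cH$ be the RKHS of $k$ on $\R^d$, with norm $\|\cdot\|$, and let $k_x=k(x,\cdot)$.

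\begin{assumption}[Regularity]\label{as:rkhs}
The function $q$ is $L$-Lipschitz on $\Omega$. It is the restriction of an element of $\cH$, also denoted $q$, with $\|q\|\le B$.
\end{assumption}

The prior mean is thus zero. A constant prior mean is handled by subtracting it from $q$ and $\tau$.

Expanding the exponential in~\eqref{eq:kernel} gives $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where
\[
\Phi=(\Phi_j)_{j\ge0},\qquad
\Phi_j(x)=\frac{e^{-W|x|^2/2}W^{j/2}}{\sqrt{j!}}\,x^{\otimes j}\in L^2\big(\Prob;(\R^d)^{\otimes j}\big).
\]
Each vector $f$ in the feature space defines a function $\langle f,\Phi(\cdot)\rangle\in\cH$ of norm at most $\|f\|$. The part $\Phi_{\ge j}(x)$ of degree at least $j$ has norm $b_j(|x|)$, where
\begin{equation}
b_j(t)^2=\Prob\big(\mathrm{Poisson}(Wt^2)\ge j\big).
\label{eq:tail}
\end{equation}
This quantity does not depend on $d$, increases with $t$, and tends to zero as $j\to\infty$. It equals $\Prob(Wt^2\ge G_j)$ for an independent gamma variable $G_j$ of shape $j$. For the Mat\'ern kernel, $\Prob(W\ge s)\asymp s^{-\nu}$ as $s\to\infty$, and hence $b_j(t)^2\asymp j^{-\nu}$ for fixed $t>0$.

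Let $\mathbf y_n$ be the first $n$ observations, $\mathbf K_n$ their kernel matrix, and $\mathbf k_n(\theta)=(k(\theta_i,\theta))_{i\le n}$. With regularization $\lambda>0$, the posterior is
\[
\mu_n(\theta)=\mathbf k_n(\theta)^\top(\mathbf K_n+\lambda\mathbf I)^{-1}\mathbf y_n,\qquad
\sigma_n^2(\theta)=1-\mathbf k_n(\theta)^\top(\mathbf K_n+\lambda\mathbf I)^{-1}\mathbf k_n(\theta).
\]
Put $\mathcal I_n=\log\det(\mathbf I+\mathbf K_n/\lambda)$. The capacity $\gamma_n$ is the largest value of $\mathcal I_n/2$ over $n$ points of $D$ when $\lambda=\sigma^2$. By~\cite[Theorem~3.11]{abbasi}, for any fixed $\lambda>0$, with probability at least $1-\delta$,
\begin{equation}
|q(\theta)-\mu_n(\theta)|\le B_n\sigma_n(\theta)\quad\text{for all }n,\theta,
\qquad B_n=B+\sigma\sqrt{\big(\mathcal I_n+2\log(1/\delta)\big)/\lambda}.
\label{eq:conf}
\end{equation}

\subsection{Safe exploration}\label{sec:se}

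Let $l_n=\max_{i\le n}(\mu_i-B_i\sigma_i)$, $u_n=\min_{i\le n}(\mu_i+B_i\sigma_i)$ and $w_n=u_n-l_n$. For $f:D\to\R$ and $\cS\subseteq D$, let $\mathrm{cl}_f(\cS)$ be the smallest superset of $\cS$ that contains $\theta\in D$ whenever it contains some $\theta'$ with $f(\theta')-L|\theta-\theta'|\ge\tau$. Following~\cite{goose,coat}, the reachable, pessimistic and optimistic sets are
\[
\cS^{q,\epsilon}=\mathrm{cl}_{q-\epsilon}(\cS_0),\qquad
\cS^p_n=\mathrm{cl}_{l_n}(\cS_0),\qquad
\cS^o_n=\mathrm{cl}_{u_n-\epsilon}(\cS^p_n).
\]
We always include $\cS_0$ in $\cS^{q,\epsilon}$, which can only strengthen~\eqref{eq:goal}. Algorithm~\ref{alg:coat} is the decision rule of~\cite{coat} with the bounds~\eqref{eq:conf}.

\begin{algorithm}[ht]
\caption{\coat~\cite{coat} with regularization $\lambda$}\label{alg:coat}
\begin{algorithmic}[1]
\For{$n=0,1,\dots$}
\State $\theta^g\gets\argmax_{\theta\in\cS^o_n}u_n(\theta)$
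\State \textbf{if} $\theta^g\in\cS^p_n$ and $w_n(\theta^g)<\epsilon$ \textbf{then} recommend $\theta^g$ and stop
\State Evaluate the point $\theta_{n+1}$ of $\{\theta\in\cS^p_n:w_n(\theta)\ge\epsilon\}$ nearest to $\theta^g$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{\ours}\label{sec:alg}

This section concerns the Gaussian kernel and a single seed, placed at the origin. The seed is surrounded by a ball $\Ball(0,r)\subseteq\Omega$ on which $q\ge\tau$. The degree $p$ is given in Theorem~\ref{thm:gauss}. The constants $R,J,A,\eta,\omega,r_1,r_2,\bar m$ are fixed in Appendix~\ref{app:gauss} and depend on neither $d$ nor $\epsilon$. For a subspace $U\subseteq\R^d$, let $P_U$ be the orthogonal projection onto $U$ and $Q_U=\mathbf I-P_U$.

The functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\cH$~\cite{shs}. Hence there are symmetric tensors $T_j$ such that
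\begin{equation}
q(x)=e^{-|x|^2/2}\sum_{j\ge0}\frac{T_j[x,\dots,x]}{\sqrt{j!}},\qquad \sum_j\|T_j\|_F^2\le B^2,
\label{eq:fock}
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

\mypar{Intuition} Along a direction on which the tensors have little weight, $q$ decays like $e^{-t^2/2}$. The norm bound allows only a bounded number of other orthogonal directions. One that first appears at order $j$ costs about $d^j$ experiments to find. If $j$ is large, however, its effect is felt only after the Gaussian factor has taken $q$ below $\tau$, so it cannot lead to a better reachable point. It suffices to search up to an order $p$ determined by $B/\tau$.

\mypar{Virtual measurements} Values and derivatives of $q$ in $\Ball(0,R+1)$, and entries of $T_0,\dots,T_J$, are estimated by polynomial extrapolation along lines through the seed (Lemma~\ref{lem:virtual}). All actual experiments take place in $\Ball(0,r)$.

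\mypar{Sketch} Given $U$, fix an orthonormal basis of it. For $1\le i\le p$, $i\le j\le J$ and every list $e_1,\dots,e_{j-i}$ of basis vectors, with repetitions allowed, consider the order-$i$ tensor
\begin{equation}
S=T_j[e_1,\dots,e_{j-i},\cdot,\dots,\cdot].
\label{eq:slice}
\end{equation}
For each $S$, draw a bounded number of independent copies of the vector $S[\chi_1,\dots,\chi_{i-1},\cdot]$, where the $\chi$'s are independent and uniform on $\{\pm1\}^d$. The routine $\textsc{Sketch}(U)$ returns estimates of these vectors.

\mypar{Anchors} Projection onto $U$ may leave $\Omega$. We therefore map $z\in U$ back into $\Omega_R=\Omega\cap\Ball(0,R)$ by
\begin{equation}
y_U(z)=\argmin_{y\in\Omega_R}\ A|P_Uy-z|^2+|Q_Uy|^2 .
\label{eq:lift}
\end{equation}
The routine $\textsc{Anchors}(U)$ returns the images under $y_U$ of an $\eta/(B\sqrt A)$-net of $U\cap\Ball(0,R)$. It needs no experiments.

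\mypar{Refinement} For an anchor $a$, a subspace $V$ and $z\in V$, define
\begin{equation}
f_z(x)=q(x)-\tfrac\omega2|P_Vx-z|^2,\qquad \psi(z)=\max_{x\in\Omega\cap\Ball(a,r_1)}f_z(x).
\label{eq:envelope}
\end{equation}
The routine $\textsc{Refine}(a,V)$ estimates $\psi$ on a grid in $V$ by projected gradient ascent and interpolates the results. It picks an approximate maximizer $\hat z$ of the interpolant on $V\cap\Ball(P_Va,r_2)$ and returns the outcome of gradient ascent on $f_{\hat z}$. Lemma~\ref{lem:refine} specifies the accuracies.

\begin{algorithm}[ht]
\caption{\ours}\label{alg:ours}
\begin{algorithmic}[1]
\For{each of $\lceil\log_2(2/\delta)\rceil$ trials}
\State $V_0\gets\{0\}$
\For{$m=0,\dots,\bar m-1$}
\State $Y_m\gets\textsc{Anchors}(V_m)$
\State $V_{m+1}\gets\mathrm{span}\big(V_m\cup Y_m\cup\textsc{Sketch}(V_m)\big)$
\EndFor
\State For each $a\in\bigcup_mY_m$, store $a$ and $\textsc{Refine}(a,V_{\bar m})$ as candidates
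\EndFor
\State Measure $q$ virtually at every candidate to accuracy $\epsilon/8$
\State \textbf{Recommend} the point of $D$ nearest to the candidate with the largest estimate
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}

We first state a bound for every kernel~\eqref{eq:kernel} and every finite domain. The assumption in~\cite{coat} that $\beta_n\gamma_n$ is sublinear is not used. We assume the following instead.

\begin{assumption}[Threshold]\label{as:tau}
The threshold exceeds the prior mean: $\tau>0$.
\end{assumption}

Assumptions~\ref{as:seed} and~\ref{as:rkhs} imply $\tau\le B$. For $0<\epsilon\le B$, define $t_0$, $t_\epsilon$ and $p_\epsilon$ by
\[
\phi(t_0)=\frac{\tau^2}{2B^2},\qquad
\sqrt{2-2\phi(t_\epsilon)}=\frac{\epsilon}{16B},\qquad
p_\epsilon=\min\Big\{j\ge0:\ b_{j+1}(t_0)\le\frac{\epsilon}{16B}\Big\}.
\]
None of them depends on $d$ or $D$. Set
\[
M=\Big\lfloor\frac{2B^2}{\tau^2}\Big\rfloor\Big\lceil\frac{t_0}{t_\epsilon}\Big\rceil\binom{d+p_\epsilon}{p_\epsilon},
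\qquad \Gamma=4M\log\Big(1+\frac{64B^2}{\epsilon^2}\Big).
\]

\begin{theorem}\label{thm:radial}
Let Assumptions~\ref{as:seed}--\ref{as:tau} hold, and run Algorithm~\ref{alg:coat} with
$\lambda=\big(\epsilon^2/16+\sigma^2(\Gamma+2\log(1/\delta))\big)/B^2$.
With probability at least $1-\delta$, it satisfies~\eqref{eq:safe} and recommends a parameter satisfying~\eqref{eq:goal} after at most
\[
2\Gamma+\frac{32\sigma^2\,\Gamma\,\big(\Gamma+2\log(1/\delta)\big)}{\epsilon^2}
\]
experiments. As a function of $d$, this bound is $O(d^{2p_\epsilon})$, uniformly over all finite domains.
\end{theorem}

The proof is in Appendix~\ref{app:radial}. It also applies if $q$ is Lipschitz only on $D$, in any metric, as in~\cite{coat}. For fixed $B$ and $\tau$, the Mat\'ern kernel has $p_\epsilon=O(\epsilon^{-2/\nu})$.

Algorithm~\ref{alg:coat} still enumerates $D$, and its degree grows as $\epsilon$ decreases. Our main result removes both drawbacks for the Gaussian kernel.

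\begin{assumption}[Gaussian kernel and seed margin]\label{as:gauss}
We have $W=1$ and $\cS_0=\{0\}$. For a known $r\in(0,1]$, $\Ball(0,r)\subseteq\Omega$ and $q(0)\ge\tau+Br$.
\end{assumption}

Let $\cC$ be the connected component of $\{x\in\Omega:q(x)\ge\tau\}$ containing the seed. Each step in the definition of $\cS^{q,\epsilon}$ follows a segment on which $q\ge\tau$, so $\cS^{q,\epsilon}\subseteq\cC$ for all $\epsilon\ge0$. We speak of the \emph{interior case} if it is known that some maximizer $\theta^*$ of $q$ on $\cC$ has $\Ball(\theta^*,r)\subseteq\Omega$. For $\rho>1$, define
\begin{equation}
\pp(\rho)=\max\{j\ge0:\ (2\log\rho)^j\ge j!\}.
\label{eq:degree}
\end{equation}
Stirling's formula gives $\pp(\rho)=2e\log\rho-\frac12\log\log\rho+O(1)$ as $\rho\to\infty$.

\begin{theorem}\label{thm:gauss}
Let Assumptions~\ref{as:seed}--\ref{as:gauss} hold, let $p=\pp(4B/\tau)$, and fix $\kappa\in(0,1)$. There is a constant $C=C(B,\tau,r,\sigma,\kappa)$ with the following property for all $d$, all $\delta\in(0,\frac12)$, all $0<\epsilon\le\min\{Br,\frac12\}$ and all $D$ with $h\le\epsilon^2d^{-p}/C$. \ours{} satisfies~\eqref{eq:safe} with probability one. With probability at least $1-\delta$, its recommendation satisfies
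\[
q(\hat\theta)\ge\max_{x\in\cC}q(x)-\epsilon,
\]
and hence~\eqref{eq:goal}. The number of experiments is at most
\[
C\big(d^{p+2}+\epsilon^{-2-\kappa}\big)\log^2\frac2\delta\quad\text{in the interior case},\qquad
C\big(d^{p+2}+\epsilon^{-C}\big)\log^2\frac2\delta\quad\text{in general}.
\]
The computation consists of $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ arithmetic operations, roundings to $D$, and minimizations of convex quadratics over the intersection of $\Omega$ with a ball.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. On a cube, the condition on $h$ asks for $O(\log(d/\epsilon))$ bits per parameter, and the grid is never stored. The benchmark is the whole component $\cC$, with no margin.

For the lower bounds, take $\Omega=[-1,1]^d$, $\cS_0=\{0\}$ and independent $\mathcal N(0,\sigma^2)$ noise. Assume $\E W<\infty$, which for Mat\'ern kernels means $\nu>1$. Let $L=B\sqrt{\E W}$, a Lipschitz constant for every function of norm at most $B$, and let $h\le\epsilon/(4L)$. Denote by $N$ the smallest budget with which some method achieves~\eqref{eq:goal} with probability at least $3/4$ for every $q$ satisfying Assumptions~\ref{as:seed} and~\ref{as:rkhs}. The method may be randomized and may even violate~\eqref{eq:safe}.

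\begin{theorem}\label{thm:lower}
The following bounds hold for all sufficiently large $d$, with $c>0$ independent of $d$ and $D$.
\begin{enumerate}
\item[(a)] If $\tau<0$ and $\epsilon\le\min\{|\tau|/2,B/6\}$, then $N\ge e^{cd}$.
\item[(b)] If $W=1$, $0<\tau\le B/32$ and $\epsilon\le\tau/2$, then
\[
N\ge c\big(d^{\,\pp(B/(16\tau))}+\epsilon^{-2}\big).
\]
Here $c$ and the required size of $d$ do not depend on $\epsilon$. The bound persists under Assumption~\ref{as:gauss} with $r=1/32$, in the interior case.
\item[(c)] If $W$ is not constant, there are $c_k,t_k>0$, depending only on its law, with the following property. If $0<\tau\le c_kB$, $\epsilon\le\tau/2$ and $j\ge1$ satisfies $b_j(t_k)\ge6\epsilon/B$, then $N\ge c\,d^j$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By Theorem~\ref{thm:gauss} and part (b), the optimal degree in $d$ for the Gaussian kernel is
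\[
2e\log(B/\tau)-\tfrac12\log\log(B/\tau)+O(1),
\]
and the power $2$ of $1/\epsilon$ cannot be lowered. By Theorem~\ref{thm:radial} and part (c), the optimal degree for Mat\'ern kernels is $\Theta(\epsilon^{-2/\nu})$ at fixed $\tau\le c_kB$. Part (c) also shows that Gaussian kernels are the only ones in this class whose degree stays bounded as $\epsilon\to0$ for every $B/\tau$.

For small $d$, the bound~\eqref{eq:nstar} may be smaller than ours. Alternating experiments between either method and the original \coat{} attains the smaller bound, at the cost of a factor of two in the budget and in $\delta$.

\section{Conclusions}

A performance threshold above the prior mean reduces the worst-case cost of tuning from exponential to polynomial in the number of parameters. For the Gaussian kernel, \ours{} attains the optimal degree up to an additive constant, in polynomial time, and separates the cost of dimension from the cost of accuracy.

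These results are theoretical, and we report no experiments. They treat $B/\tau$ as fixed, whereas in applications $B$ may grow with $d$. The constant in Theorem~\ref{thm:gauss} comes from iterating a covering construction and is far too large for practical use. Reducing it, and finding the best power of $1/\epsilon$ when the optimum lies on the boundary of $\Omega$, remain open.

\appendices

\section{Auxiliary lemmas and proof of Theorem~\ref{thm:radial}}\label{app:radial}

We first justify the comparison with~\eqref{eq:nstar}. In~\cite{coat}, $\sqrt{\beta_n}=B+4\sigma\sqrt{\gamma_n+1+\log(1/\delta)}$.

\begin{lemma}\label{lem:nstar}
If $\{\pm1\}^d\subseteq D$, then $n^\star\ge\lfloor e^{cd}\rfloor$ for some $c>0$ and all large $d$.
\end{lemma}
\begin{proof}
Choose $s>0$ with $\Prob(W\ge s)\ge\frac12$. For small $c<s/2$, the Gilbert--Varshamov bound provides $n=\lfloor e^{cd}\rfloor$ vertices at mutual distance at least $\sqrt d$. On the event $W\ge s$, the matrix $(e^{-W|x_i-x_j|^2/2})_{ij}$ has off-diagonal row sums at most $ne^{-sd/2}\le\frac12$. Taking expectations gives $\mathbf K_n\succeq\mathbf I/4$. Hence $\beta_n\gamma_n$ is at least a constant times $n^2$, and $n$ satisfies the inequality in~\eqref{eq:nstar} for large $d$.
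\end{proof}

\begin{lemma}\label{lem:cover}
The set $\{x\in\R^d:q(x)\ge\tau\}$ is covered by at most $2B^2/\tau^2$ balls of radius $t_0$. Each of its connected subsets has diameter at most $R:=4t_0B^2/\tau^2$.
\end{lemma}
\begin{proof}
If $x_1,\dots,x_n$ lie in this set at mutual distance greater than $t_0$, then
\[
n^2\tau^2\le\Big\langle q,\sum_ik_{x_i}\Big\rangle^2\le B^2\big(n+n^2\phi(t_0)\big)=B^2n+n^2\tau^2/2 .
\]
Thus $n\le2B^2/\tau^2$, and a maximal such family gives the cover. The projection of a connected subset onto any line is an interval covered by $n$ intervals of length $2t_0$.
\end{proof}

\begin{lemma}\label{lem:width}
Let $\xi=\epsilon/(8B)$. If $q(\theta_i)\ge\tau$ for all $i\le n$, then
\[
\mathcal I_n\le M\log\Big(1+\frac n{\lambda M}\Big)+\frac{n\xi^2}\lambda .
\]
\end{lemma}
\begin{proof}
Take a ball from Lemma~\ref{lem:cover} and move the origin to its center. On a sphere $|x|=t\le t_0$, the vectors $(\Phi_j(x))_{j\le p_\epsilon}$ span a space of dimension at most $\binom{d+p_\epsilon}{p_\epsilon}$. The rest of $\Phi(x)$ has norm at most $\xi/2$. The contraction $f\mapsto\langle f,\Phi(\cdot)\rangle$ transfers this approximation to the functions $k_x$.

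Every point of the ball is within $t_\epsilon$ of one of $\lceil t_0/t_\epsilon\rceil$ such spheres, and $\|k_x-k_{x'}\|\le\xi/2$ when $|x-x'|\le t_\epsilon$. Hence there is a subspace of $\cH$ of dimension at most $M$ within distance $\xi$ of every $k_x$ with $q(x)\ge\tau$.

Projecting onto this subspace and its complement gives $\mathbf K_n=\mathbf K'+\mathbf K''$. Both matrices are positive semidefinite, $\mathbf K'$ has rank at most $M$ and trace at most $n$, and $\operatorname{tr}\mathbf K''\le n\xi^2$. Concavity gives $\mathcal I_n\le\log\det(\mathbf I+\mathbf K'/\lambda)+\operatorname{tr}\mathbf K''/\lambda$, and Jensen's inequality bounds the first term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
Correctness follows the reasoning of~\cite{coat}. If $w_n<\epsilon$ throughout $\cS^p_n$, then $u_n-\epsilon<l_n$ there, so $\cS^o_n=\cS^p_n$ and the algorithm stops. Thus it never selects from an empty set.

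Work on the event~\eqref{eq:conf}. The Lipschitz property and $l_n\le q$ give $q\ge\tau$ on $\cS^p_n$, which proves~\eqref{eq:safe}. From $q\le u_n$ we get $\cS^{q,\epsilon}\subseteq\cS^o_n$. At termination, therefore,
\[
q(\theta^g)>u_n(\theta^g)-\epsilon\ge\max_{\cS^{q,\epsilon}}q-\epsilon .
\]

Put $\Lambda=\log(1+\xi^{-2})$, so that $\Gamma=4M\Lambda$ and $\lambda\ge4\xi^2$. We show by induction that, whenever $n$ experiments are made, $\mathcal I_n\le\Gamma$ and $n\le\Gamma\lambda/(2\xi^2)$. This is clear for $n=0$. If it holds for all $i<n$, the choice of $\lambda$ gives $B_i\le2B$. Then $w_i(\theta_{i+1})\ge\epsilon$ implies $\sigma_i(\theta_{i+1})\ge2\xi$, and
\[
\mathcal I_n=\sum_{i<n}\log\big(1+\sigma_i^2(\theta_{i+1})/\lambda\big)\ge2n\xi^2/\lambda .
\]
With $x=n/(\lambda M)$, Lemma~\ref{lem:width} now yields $x\xi^2\le\log(1+x)$. The ratio $x/\log(1+x)$ is increasing, and $\log(1+2\Lambda\xi^{-2})\le2\Lambda$ because $\Lambda\le1+\xi^{-2}/2$. Consequently $x\le2\Lambda\xi^{-2}$, which is the claimed bound on $n$. Lemma~\ref{lem:width} then gives $\mathcal I_n\le4M\Lambda$ and completes the induction. Substituting $\lambda$ and $\xi$ gives the stated budget.
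\end{proof}

\section{Auxiliary lemmas and proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Throughout this appendix, $C$ denotes constants depending only on $B,\tau,r,\sigma,\kappa$. We write $b=b_{p+1}$ and $q^*=q(\theta^*)=\max_\cC q$. Since $(2\log4)^5\ge5!$, we have $p\ge5$.

For a unit vector $v$, the functional $g\mapsto\partial_v^jg(x)$ on $\cH$ has squared norm $(2j-1)!!\le2^jj!$. Symmetric multilinear forms on a Euclidean space attain their norm on the diagonal, so
\begin{equation}
\|\nabla^jg(x)\|_{\rm op}\le\sqrt{(2j-1)!!}\,\|g\| .
\label{eq:der}
\end{equation}
In particular, the first three derivatives of $q$ are bounded by $B$, $2B$ and $4B$. The function $b$ is $1$-Lipschitz because $\Phi$ is, and $b(t)\le t^3$ by~\eqref{eq:tail}.

Take $R$ from Lemma~\ref{lem:cover}, so that $\cC\subseteq\Omega_R$. Set
\[
r_1=\min\Big\{\frac r2,\frac\tau{16B}\Big\},\qquad \omega=\frac{19B^2}\tau,\qquad r_2=\frac{r_1}{2+24\omega/\tau}.
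\]
Choose $\eta>0$ so small that
\begin{equation}
19\eta+25B^{2/3}\eta^{1/3}\le\tau/4,\qquad \eta/B+\sqrt{112\eta/\tau}\le r_2 .
\label{eq:eta}
\end{equation}
Let $A=(BR/\eta)^2\ge1$ and $\bar m=\lceil2B^2/\eta^2\rceil$, and choose $J\ge p$ with $Bb_{J+1}(R+1)\le\eta$. Let $q_J$ be the part of~\eqref{eq:fock} with $j\le J$. Then $\|q_J\|\le B$, and $|q-q_J|\le\eta$ on $\Ball(0,R+1)$.

For a subspace $V\subseteq\R^d$, write the orthonormal basis of $\cH$ in coordinates adapted to $V\oplus V^\perp$. Let $\Pi_V$ be the orthogonal projection onto the basis functions of degree at most $p$ in the $V^\perp$ coordinates, and $\Pi_V^0$ the projection onto those of degree zero. For $g\in\cH$,
\begin{equation}
\Pi_V^0g(x)=g(P_Vx)e^{-|Q_Vx|^2/2},\qquad |g(x)-\Pi_Vg(x)|\le\|g\|\,b(|Q_Vx|),
\label{eq:proj}
\end{equation}
where the inequality is Cauchy--Schwarz. The null space of $\Pi_V$ consists of the functions whose derivatives of order at most $p$ vanish on $V$. That of $\Pi_V^0$ consists of the functions vanishing on $V$. Hence the ranges of both projections increase with $V$.

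\begin{lemma}[Virtual measurements]\label{lem:virtual}
Let $|x|\le R+1$, $0\le j\le J$, and let $v_1,\dots,v_j$ be unit vectors. Let $\alpha,\delta'\in(0,\frac12)$ and $h\le\alpha^2/C$. Each of $\nabla^jq(x)[v_1,\dots,v_j]$ and $T_j[v_1,\dots,v_j]$ can be estimated to accuracy $\alpha$, with probability at least $1-\delta'$ conditionally on the past, from $C\alpha^{-2-\kappa}\log(1/\delta')$ experiments in $\Ball(0,r)$.
\end{lemma}
\begin{proof}
First consider a value $q(tv)$ with $|v|=1$ and $|t|\le R+2$. Interpolate $s\mapsto q(sv)$ at $n$ nodes of spacing $r/n$ in $[-r/2,r/2]$. By~\eqref{eq:der} and the Lagrange remainder, the error at $t$ is at most $B(\sqrt2(R+3))^n/\sqrt{n!}$. This is below $\alpha/2$ for some $n=o(\log(1/\alpha))$ as $\alpha\to0$. The absolute values of the Lagrange weights sum to at most
\[
\Big(\frac{(R+3)n}r\Big)^{n-1}\sum_{i=0}^{n-1}\frac1{i!\,(n-1-i)!}\le\Big(\frac{2e(R+3)}r\Big)^n=\alpha^{-o(1)} .
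\]
It therefore suffices to know the node values to accuracy $\alpha^{1+o(1)}$. Each is obtained by averaging $\alpha^{-2-o(1)}\log(1/\delta')$ experiments at the nearest point of $D$. That point lies in $\Ball(0,r)$, and rounding contributes an error of at most $Bh$.

For $j\ge1$, polarization reduces the problem to $v_1=\dots=v_j=v$. Use a fixed difference formula along $v$ that is exact for polynomials of degree less than $j+j'$, with step $s=\alpha^{1/j'}/C$. By~\eqref{eq:der} its truncation error is $O(s^{j'})$, and it amplifies errors in the values by $O(s^{-j})$. Thus a bounded number of values in $\Ball(0,R+2)$, each of accuracy $\alpha^{1+j/j'}/C$, suffice. Take $j'\ge4J/\kappa$. Finally, by~\eqref{eq:fock} and the product rule, $T_j[v,\dots,v]$ is a fixed linear combination of the $\partial_v^iq(0)$ with $i\le j$.
\end{proof}

\begin{lemma}[Sketch]\label{lem:sketch}
Let $\dim U\le K_0$, and allow $C$ to depend on $K_0$. The routine $\textsc{Sketch}(U)$ can be run with $Cd^{p+2}$ experiments, returning a number of vectors bounded in terms of $K_0,B,\tau,r$. With probability at least $1-1/(4\bar m)$, every subspace $V$ containing $U$ and these vectors satisfies
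\[
|\Pi_Uq_J(x)-\Pi_V^0\Pi_Uq_J(x)|\le\eta\qquad\text{for all }|x|\le R+1 .
\]
\end{lemma}
\begin{proof}
Fix a small constant $\zeta>0$. Let $S$ be one of the boundedly many tensors~\eqref{eq:slice}, so that $\|S\|_F\le B$. Put $g=S[\chi_1,\dots,\chi_{i-1},\cdot]$ and $\Sigma=\E gg^\top$. Then $v^\top\Sigma v=\|S[\cdot,\dots,\cdot,v]\|_F^2$.

For vectors $a_l$ in a Hilbert space and independent signs, $\E\|\sum_l\pm a_l\|^4\le3(\sum_l\|a_l\|^2)^2$. Applying this once per slot gives $\E|g|^4\le3^{p-1}B^4$. The empirical second moment $\hat\Sigma$ of $n_s$ independent copies of $g$ thus satisfies
\[
\E\|\hat\Sigma-\Sigma\|_F^2\le3^{p-1}B^4/n_s .
\]
For a large constant $n_s$, Markov's inequality gives $\|\hat\Sigma-\Sigma\|_F\le\zeta^2$ for all $S$, with probability at least $1-1/(8\bar m)$.

Each coordinate of $g$ is $d^{(i-1)/2}$ times a value of $T_j$ on unit vectors. So $d$ virtual measurements of accuracy $\zeta d^{-p/2}$ estimate $g$ to Euclidean accuracy $\zeta$. Apply Lemma~\ref{lem:virtual} with $1/p$ in place of $\kappa$ and with $\delta'=1/(Cd)$. The total cost is $Cd^{p+3/2}\log(2d)\le Cd^{p+2}$, and the total failure probability is at most $1/(8\bar m)$.

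On these events, a unit vector $v\perp V$ is orthogonal to all the estimates. Hence $v^\top\hat\Sigma v\le\zeta^2$ and
\begin{equation}
\|S[\cdot,\dots,\cdot,v]\|_F\le\sqrt2\,\zeta\qquad\text{for every }S .
\label{eq:small}
\end{equation}
Now $\Pi_Uq_J(x)=e^{-|x|^2/2}G(x)$, where
\[
G(x)=\sum_{j\le J}\ \sum_{i\le\min\{p,j\}}\binom ji\frac{\langle T_j,(P_Ux)^{\otimes(j-i)}\otimes(Q_Ux)^{\otimes i}\rangle}{\sqrt{j!}},
\]
and $\Pi_V^0\Pi_Uq_J(x)=e^{-|x|^2/2}G(P_Vx)$. Replacing $x$ by $P_Vx$ leaves $P_Ux$ unchanged and subtracts $Q_Vx$ from $Q_Ux$. Expand $P_Ux$ in the basis of $U$ and change the last $i$ slots one at a time. This writes $G(x)-G(P_Vx)$ as a bounded number of terms. Each is a bounded multiple of some $S$, evaluated on vectors of norm at most $R+1$, one of which is $Q_Vx$. By~\eqref{eq:small} the sum is at most $C\zeta$, with $C$ independent of $\zeta$. Choose $\zeta\le\eta/C$.
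\end{proof}

The number of anchors of $U$ is also bounded in terms of $\dim U$. By induction on $m$, we have $\dim V_{\bar m}\le K$ for a deterministic constant $K=K(B,\tau,r)$. Call a trial \emph{good} if the conclusion of Lemma~\ref{lem:sketch} holds in all $\bar m$ rounds. Conditionally on earlier trials, this has probability at least $3/4$.

\begin{lemma}[Low-dimensional structure]\label{lem:structure}
In a good trial there is $m<\bar m$ such that, with $U=V_m$, $V=V_{m+1}$ and $\hat q(x)=q_J(P_Ux)e^{-|Q_Ux|^2/2}$,
\begin{equation}
|q(x)-\hat q(x)|\le5\eta+Bb(|Q_Vx|)\qquad\text{for all }|x|\le R+1 .
\label{eq:structure}
\end{equation}
\end{lemma}
\begin{proof}
The numbers $\|\Pi_{V_m}q_J\|^2+\|\Pi^0_{V_m}q_J\|^2$ are nondecreasing in $m$ and lie in $[0,2B^2]$. Some increment is therefore at most $\eta^2$. For that $m$, Pythagoras' theorem gives
\[
\|\Pi_Vq_J-\Pi_Uq_J\|\le\eta,\qquad \|\Pi^0_Vq_J-\Pi^0_Uq_J\|\le\eta .
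\]
Compare the values at $x$ of consecutive functions in the list
\[
q,\quad q_J,\quad \Pi_Vq_J,\quad \Pi_Uq_J,\quad \Pi_V^0\Pi_Uq_J,\quad \Pi_V^0\Pi_Vq_J=\Pi_V^0q_J,\quad \Pi_U^0q_J=\hat q .
\]
The second difference is at most $Bb(|Q_Vx|)$ by~\eqref{eq:proj}. The first is at most $\eta$ by the choice of $J$, and the fourth by Lemma~\ref{lem:sketch}. The other three are at most $\eta$ by the displayed norm bounds, since $|g(x)|\le\|g\|$.
\end{proof}

The next lemma is where the value of $p$ matters.

\begin{lemma}\label{lem:tail}
Let $t_1^2=2\log(4B/\tau)$. Then $Be^{-t_1^2/2}+Bb(t_1)\le2\tau/3$, and
\[
Bb(t)\le\tfrac\tau2\big(1-e^{-t^2/2}\big)\qquad\text{for }0\le t\le t_1 .
\]
\end{lemma}
\begin{proof}
Write $s=t^2$ and $s_1=t_1^2$. By~\eqref{eq:degree}, $s_1^{p+1}<(p+1)!$. The inequality of arithmetic and geometric means then gives $s_1<(p+2)/2\le p-1$. The series $\sum_{j>p}s_1^j/j!$ has first term below $1$ and ratios below $\frac12$, so its sum is at most $2$. Since $Be^{-s_1/2}=\tau/4$, we get $Bb(t_1)\le\sqrt2\,\tau/4$ and the first claim.

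Every term of $b(t)^2/s^2=\sum_{j>p}e^{-s}s^{j-2}/j!$ increases for $s\le p-1$. Hence $Bb(t)\le(\sqrt2\,\tau/4)\,s/s_1$ for $s\le s_1$. Concavity gives $1-e^{-s/2}\ge\frac34s/s_1$, and the second claim follows.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
In a good trial, some anchor $a$ satisfies either $q(a)\ge q^*$ or
\begin{equation}
|a-\theta^*|\le r_2\quad\text{and}\quad \partial_v^2q(a)\le-3\tau/4\ \text{ for all unit }v\perp V_{\bar m}.
\label{eq:local}
\end{equation}
\end{lemma}
\begin{proof}
Take $U$, $V$ and $\hat q$ from Lemma~\ref{lem:structure}. The map~\eqref{eq:lift} is the metric projection onto $\Omega_R$ in the norm $(A|P_U\cdot|^2+|Q_U\cdot|^2)^{1/2}$. It is therefore $\sqrt A$-Lipschitz in the Euclidean norm. For $x\in\Omega_R$, put $y=y_U(P_Ux)$ and $t=t(x)=|x-y|$. Then $y$ is within $\eta/B$ of an anchor in $V$, so
\[
|Q_Vy|\le\eta/B,\qquad |Q_Vx|\le t+\eta/B .
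\]
The Pythagorean inequality for projections onto convex sets gives
\[
|Q_Ux|^2\ge t^2+|Q_Uy|^2+A|P_U(y-x)|^2 .
\]
In particular $|P_U(y-x)|\le R/\sqrt A=\eta/B$. Since $q_J$ is $B$-Lipschitz, it follows that $\hat q(x)\le\hat q(y)_+e^{-t^2/2}+\eta$, where $(\cdot)_+$ is the positive part. Applying~\eqref{eq:structure} at $x$ and at $y$, and using that $b$ is increasing and $1$-Lipschitz, we obtain
\begin{equation}
q(x)\le q(y)_+e^{-t^2/2}+Bb(t)+13\eta .
\label{eq:key}
\end{equation}

If $t(x)=t_1$, then~\eqref{eq:key}, \eqref{eq:eta} and Lemma~\ref{lem:tail} give $q(x)<\tau$. The function $t(\cdot)$ is continuous, $t(0)=0$, and $\cC$ is connected. Hence $t<t_1$ on all of $\cC$.

Now let $x=\theta^*$. By~\eqref{eq:key} and Lemma~\ref{lem:tail},
\[
q(y)_+-\tau/2\ge e^{t^2/2}\big(q^*-13\eta-\tau/2\big).
\]
The last bracket is at least $\tau/4$. So $q(y)>0$, and $e^{t^2/2}\ge1+t^2/2$ gives $q(y)\ge q^*-13\eta+\tau t^2/8$. An anchor $a\in V$ within $\eta/B$ of $y$ therefore has
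\[
q(a)\ge q^*-14\eta+\tau t^2/8 .
\]
If $q(a)<q^*$, then $t^2\le112\eta/\tau$, and $|a-\theta^*|\le r_2$ by~\eqref{eq:eta}.

It remains to bound the curvature. Let $v\perp V$ be a unit vector. Since $a\in V$ and $U\subseteq V$, we have $\hat q(a+sv)=\hat q(a)e^{-s^2/2}$. Thus
\[
\partial_v^2\hat q(a)=-\hat q(a)\le-q(a)+5\eta\le-\tau+19\eta .
\]
The function $F(s)=(q-\hat q)(a+sv)$ satisfies $|F(s)|\le5\eta+B|s|^3$ for $|s|\le1$ by~\eqref{eq:structure}, and $|F'''|\le8B$ by~\eqref{eq:der}. A central second difference with $s=(\eta/B)^{1/3}$ gives
\[
|F''(0)|\le(20\eta+5Bs^3)/s^2=25B^{2/3}\eta^{1/3}.
\]
Together with~\eqref{eq:eta} and $V\subseteq V_{\bar m}$, this proves~\eqref{eq:local}.
\end{proof}

\begin{lemma}[Refinement]\label{lem:refine}
Let $(\ell,\alpha_0)=(\lceil K/\kappa\rceil,\sqrt\epsilon/C)$ in the interior case and $(\ell,\alpha_0)=(1,\epsilon/C)$ in general. The routine $\textsc{Refine}(a,V_{\bar m})$ can be run with at most
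\begin{itemize}
\item $C\epsilon^{-K/\ell}$ virtual measurements of values, of accuracy $\epsilon/C$, and
\item $Cd\,\epsilon^{-K/\ell}\log(1/\epsilon)$ virtual measurements of partial derivatives, of accuracy $\alpha_0/\sqrt d$.
\end{itemize}
It always returns a point of $\Omega\cap\Ball(a,r_1)$. If~\eqref{eq:local} holds and the measurements are accurate, this point has performance at least $q^*-\epsilon/2$.
\end{lemma}
\begin{proof}
The grids and step counts below do not depend on whether~\eqref{eq:local} holds, so we may assume that it does. Write $V=V_{\bar m}$ and $P=P_V$.

\emph{Concavity.} By~\eqref{eq:der} and $4Br_1\le\tau/4$, we have $\partial_v^2q\le-\tau/2$ on $\Ball(a,r_1)$ for unit $v\perp V$. For $v=v_1+v_2\in V\oplus V^\perp$, it follows that on this ball
\[
v^\top\nabla^2f_z\,v\le(2B-\omega)|v_1|^2+4B|v_1||v_2|-\tfrac\tau2|v_2|^2\le-\tfrac\tau4|v|^2 .
\]
So~\eqref{eq:envelope} has a unique maximizer $x(z)$. On $Z=V\cap\Ball(Pa,2r_2)$, the function $\psi$ is $C$-Lipschitz. The point $z^*=P\theta^*$ satisfies $|z^*-Pa|\le r_2$ and $\psi(z^*)\ge q^*$.

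\emph{Smoothness in the interior case.} Since $q^*\ge\tau+Br$, the ball $\Ball(\theta^*,r)$ lies in $\cC$. Hence $\nabla q(\theta^*)=0$ and $\Ball(a,r_1)\subseteq\Omega$. For $z\in Z$, strong concavity gives
\[
|x(z)-\theta^*|\le\tfrac4\tau|\nabla f_z(\theta^*)|=\tfrac{4\omega}\tau|z-z^*|\le12\omega r_2/\tau .
\]
Thus $|x(z)-a|\le r_1/2$, and $\nabla f_z(x(z))=0$. By the implicit function theorem,
\[
\nabla\psi(z)=\omega\big(Px(z)-z\big),\qquad x'(z)=\omega\big(\omega P-\nabla^2q(x(z))\big)^{-1}\big|_V .
\]
The inverse has operator norm at most $4/\tau$. Repeated differentiation expresses each derivative of $\psi$ through this inverse and the derivatives of $q$. By~\eqref{eq:der}, the derivatives of $\psi$ up to order $\ell$ are bounded on $Z$ independently of $d$.

\emph{Evaluating $\psi$.} A projected gradient step of size $1/(\omega+2B)$ is a contraction with factor $1-\tau/(4\omega+8B)$ and fixed point $x(z)$. With gradient errors of norm at most $\alpha_0$, we reach a point within $O(\alpha_0)$ of $x(z)$ in $C\log(1/\epsilon)$ steps. The loss in $f_z$ is $O(\alpha_0)$ in general. In the interior case it is $O(\alpha_0^2)$, because the gradient vanishes at $x(z)$. One value measurement then gives $\psi(z)$ to any prescribed constant fraction of $\epsilon$.

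\emph{Maximizing $\psi$.} Cover $V\cap\Ball(Pa,r_2)$ by at most $C\epsilon^{-K/\ell}$ cubes of side $\epsilon^{1/\ell}/C$ contained in $Z$. On each cube, interpolate the estimates on a product grid by a polynomial of degree less than $\ell$ in each variable. The approximation error is of the order of the $\ell$-th power of the side, and data errors are amplified by a constant. So the interpolant is within $\epsilon/8$ of $\psi$. Choose $\hat z$ maximizing it to within $\epsilon/8$, by a search over $C\epsilon^{-K}$ points that needs no experiments. Then $\psi(\hat z)\ge q^*-3\epsilon/8$. A final ascent returns $x$ with $q(x)\ge f_{\hat z}(x)\ge q^*-\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
All experiments lie in $\Ball(0,r)$, where $q\ge q(0)-Br\ge\tau$. This proves~\eqref{eq:safe}. Every accuracy requested from Lemma~\ref{lem:virtual} is at least $\epsilon d^{-p/2}/C$, so its condition on $h$ holds.

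In each trial, allow total failure probability $1/4$ for the measurements in the refinements. By Lemmas~\ref{lem:local} and~\ref{lem:refine}, a trial produces a candidate of performance at least $q^*-\epsilon/2$ with conditional probability at least $1/2$. Some trial does so with probability at least $1-\delta/2$. There are at most $C\log(2/\delta)$ candidates. Their final measurements are all accurate with probability $1-\delta/2$, at cost $C\epsilon^{-2-\kappa}\log^2(2/\delta)$. Selection loses at most $\epsilon/4$, and rounding loses at most $Bh\le\epsilon/4$. Thus $q(\hat\theta)\ge q^*-\epsilon$.

To count experiments, assume $\kappa\le1/5$. The sketches of one trial cost $Cd^{p+2}$. In the interior case, Lemmas~\ref{lem:virtual} and~\ref{lem:refine} bound the cost of its refinements by
\[
C(d/\epsilon)^{3\kappa}\big(d^2/\epsilon+\epsilon^{-2}\big)\le C\max\{d^2,1/\epsilon\}^{2+5\kappa}\le C\big(d^6+\epsilon^{-2-5\kappa}\big).
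\]
In general the cost is at most $Cd^3\epsilon^{-K-3}\le C(d^6+\epsilon^{-2K-6})$. Since $p\ge5$, replacing $\kappa$ by $\kappa/5$ and summing over the trials gives both bounds.

Finally, the algorithm forms grids only in subspaces of dimension at most $K$, and it accesses the tensors only through scalar measurements. This gives the stated operation count.
\end{proof}

\section{Auxiliary lemma and proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $v$ range over $\{\pm d^{-1/2}\}^d$, so that $tv\in\Omega$ for $|t|\le\sqrt d$. For $j\ge1$ and $t>0$, define
\[
g_v^{j,t}(x)=\langle\Phi_{\ge j}(tv),\Phi(x)\rangle/b_j(t).
\]
This function has norm at most $1$, vanishes at $0$, is nonnegative on the ray through $v$, and equals $b_j(t)$ at $tv$. Put $\bar x=x/|x|$, with $\bar0=0$. We have $\langle\Phi_i(tv),\Phi_i(x)\rangle=\langle v,\bar x\rangle^i\langle\Phi_i(tv),\Phi_i(|x|v)\rangle$, and the last factor is nonnegative. Hence $|g_v^{j,t}(x)|\le|\langle v,\bar x\rangle|^j$.

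We will also use the implication
\begin{equation}
q\ge\tau+2\epsilon\ \text{ on a segment }[0,x]\subseteq\Omega\quad\Longrightarrow\quad\max_{\cS^{q,\epsilon}}q\ge q(x)-\epsilon/4 .
\label{eq:segment}
\end{equation}
To see this, place points on the segment at spacing at most $h$ and round them to $D$. The rounded points have $q\ge\tau+2\epsilon-Lh$ and consecutive distances at most $3h$. Since $4Lh\le\epsilon$, all of them belong to $\cS^{q,\epsilon}$.

\begin{lemma}\label{lem:hidden}
Let $j\ge1$, $\Delta>0$ and $0<t\le\sqrt d$. Suppose that, for every $v$, the function $q_v=q_0+g_v$ has norm at most $B$ and
\[
|g_v(x)|\le B|\langle v,\bar x\rangle|^j\ \text{ for all }x,\qquad
q_v\ge\tau+2\epsilon\ \text{ on }[0,tv],\qquad
q_v(tv)\ge\sup q_0+2\epsilon+\Delta .
\]
If $\vartheta:=B^2(2j/d)^j\le\Delta^2/4$, then $N\ge\sigma^2/\vartheta$.
\end{lemma}
\begin{proof}
Draw $v$ uniformly. Khintchine's inequality gives $\E_vg_v(x)^2\le B^2(2j-1)!!\,d^{-j}\le\vartheta$ for every $x$. Fix a successful method with budget $n$, and let $\Prob_v$ and $\Prob_0$ be the laws of its run on $q_v$ and $q_0$.

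By~\eqref{eq:segment}, success on $q_v$ implies the event $F_v=\{g_v(\hat\theta)\ge\Delta\}$, so $\Prob_v(F_v)\ge3/4$. Under $\Prob_0$ the run does not depend on $v$. Markov's inequality and the chain rule for relative entropy therefore give
\[
\E_v\Prob_0(F_v)\le\vartheta/\Delta^2\le1/4,\qquad \E_v\mathrm{KL}(\Prob_0\|\Prob_v)\le n\vartheta/(2\sigma^2).
\]
The inequalities of Pinsker and Jensen yield $\frac12\le\sqrt{n\vartheta/(4\sigma^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the fact that $\Prob(\mathrm{Poisson}(j)\ge j)\ge\frac12$ for integers $j\ge1$.

(a) Choose $s\in(0,\frac14]$ with $\Prob(W\ge s)\ge\frac12$. Let $j=\lfloor sd\rfloor$ and $t=\sqrt d$, so that $b_j(t)\ge\frac12$. Lemma~\ref{lem:hidden} applies with $q_0=0$, $g_v=Bg_v^{j,t}$ and $\Delta=\epsilon$. Here $\vartheta\le B^22^{-j}$, which gives the claim.

(b) Let $s_0=2\log(B/(16\tau))>1$, $j=\pp(B/(16\tau))\ge1$ and $t=\sqrt j$. Define
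\[
q_0(x)=\frac B8e^{-|x|^2/2},\qquad
g_v(x)=\frac B8\,\frac{e^{-|x|^2/2}\langle v,x\rangle^j}{\sqrt{j!}}+\frac B2\,g_v^{j,t}(x).
\]
Then $\|q_v\|\le3B/4$ and $|g_v(x)|\le B|\langle v,\bar x\rangle|^j$. For $0\le s\le j$,
\[
q_v(\sqrt s\,v)\ge\frac B8e^{-s/2}+\frac B8\sqrt{e^{-s}s^j/j!}\,.
\]
For $s\le s_0$, the first term is at least $2\tau$. The second term increases on $[0,j]$ and is at least $2\tau$ at $s_0$, because $s_0^j\ge j!$. Thus $q_v\ge2\tau\ge\tau+2\epsilon$ on $[0,tv]$. Moreover,
\[
q_v(tv)\ge\frac B{2\sqrt2}\ge\frac B8+2\epsilon+\frac B6 .
\]
Lemma~\ref{lem:hidden} with $\Delta=B/6$ gives $N\ge cd^j$.

For the term $\epsilon^{-2}$, fix $v$, let $d\ge4$, and put
\[
\tilde q=\tfrac B4(k_{2v}+k_{-2v}),\qquad q_\pm=\tilde q\pm6\epsilon(k_{2v}-k_{-2v}).
\]
Both $q_+$ and $q_-$ have norm at most $B$. The function $\tilde q(sv)=\frac B2e^{-2-s^2/2}\cosh2s$ is at least $\frac B2e^{-2}\ge2\tau$ for $|s|\le2$. The global maximum of $\tilde q$ is attained at $\pm s_*v$ for some $s_*\in(1,2)$, and $(k_{2v}-k_{-2v})(s_*v)\ge\frac12$. By~\eqref{eq:segment}, success on $q_\pm$ requires $q_\pm(\hat\theta)>\max\tilde q$, and hence $\pm\langle v,\hat\theta\rangle>0$. Since $|q_+-q_-|\le12\epsilon$, Pinsker's inequality gives $N\ge\sigma^2/(144\epsilon^2)$.

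All the functions $q_v$ and $q_\pm$ satisfy $q(0)\ge\tau+B/32$. They also satisfy $q(sv+x)=q(sv)e^{-|x|^2/2}$ for $x\perp v$. For large $d$, Lemma~\ref{lem:cover} therefore shows that their maximizers on $\cC$ have the form $sv$ with $|s|\le R$. These points have coordinates of size at most $R/\sqrt d$, so the instances fall under the interior case with $r=1/32$.

(c) Choose compact intervals $I_1,I_2\subset(0,\infty)$, each containing $W$ with positive probability, with $\max I_1<\min I_2$. Choose $\varsigma<1$ with $\varsigma\,\E[W\mid W\in I_2]>\E[W\mid W\in I_1]$, and set
\[
\varphi(t)=\E\big[e^{-Wt^2/2}\mid W\in I_1\big]-\varsigma\,\E\big[e^{-Wt^2/2}\mid W\in I_2\big].
\]
This function is positive, increases for small $t>0$, and tends to zero at infinity. It therefore has a global maximum at some $t_k>0$. We have $\varphi(|x|)=\langle f,\Phi_0(x)\rangle$ for a bounded function $f$ of $W$ that does not depend on $d$. Let
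\[
q_0(x)=\frac{B\varphi(|x|)}{2\|f\|},\qquad g_v=\frac B2\,g_v^{j,t_k},\qquad c_k=\min_{0\le t\le t_k}\frac{\varphi(t)}{4\|f\|}.
\]
Then $\|q_v\|\le B$ and $q_v\ge2c_kB\ge\tau+2\epsilon$ on $[0,t_kv]$. Also,
\[
q_v(t_kv)=\sup q_0+\tfrac B2b_j(t_k)\ge\sup q_0+3\epsilon .
\]
Lemma~\ref{lem:hidden} with $\Delta=\epsilon$ completes the proof.
\end{proof}

\end{document}
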